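# NORMAL FRÉCHET DRIFT: BOUNDING ESTIMATION ERROR WITH ONE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normal Fréchet Drift (NFD) is the mean squared distance from generated features to a reference manifold. It is estimated by replacing the manifold with a union of flat patches. The main theorem of Anonymous (2026) bounds the resulting error by sampling variance and four geometric components. Its proof estimates *overestimation* and *underestimation* separately. We give a shorter proof in which one vector identity handles both. The identity writes the difference between a manifold point and a matched patch point as a sum of four vectors, one per component. The rest is the triangle inequality and the variance of a sample mean. The proof recovers the full theorem with its original hypotheses and constants. It also gives a refined distance bound whose four coefficients are optimal.

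## 1 INTRODUCTION

Preference optimization can push a generator's outputs off the manifold learned in pretraining (Han et al., 2026). Anonymous (2026), hereafter *the source*, measures this effect by NFD. Its Theorem 3 controls the estimation error through coverage, curvature, tangent, and anchor terms. These terms are derived twice, once for each sign of the distance error. This suggests a question: *can a single computation produce the terms for both signs?*

The two signs look different because one starts from a manifold point and the other from a patch point. These points have coordinates in different planes, and only the patch has a cutoff radius. We remove the difference by parametrizing both points with the same *ambient* vector, which need not lie in either plane.

This note provides:

1. **One geometric estimate.** Subtracting the two parametrizations produces all four components at once (Eq. 9). No formula for the distance to a patch is needed.
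2. **A complete short proof.** App. A proves the source's Theorem 3 from the definitions, without auxiliary lemmas.
3. **A sharp refinement.** The same argument charges each output only for the direction in which it errs. No coefficient of the resulting distance bound can be lowered (Sec. 4.1).

## 2 RELATED WORK

The argument draws on the source's analysis and on standard ways of comparing sets.

**NFD estimation.** The estimator, the hypotheses, the four components, and the theorem are due to the source. Its proof (Apps. B.3–B.6) is the only earlier one we know. The closest precursor of our identity is the three-term decomposition displayed before its Eq. 24, which treats underestimation for a vector inside a patch. We extend that decomposition to ambient vectors, so that it also treats overestimation.

**Manifold reconstruction by patches.** Aamari & Levrard (2019) bound the Hausdorff error of a union of local polynomial patches. Aamari et al. (2021, Thm. 5.6) analyze linear patches given a covering radius and a tangent error. These are worst-case guarantees, whereas the NFD bound averages local errors over the output distribution. Canas et al. (2012) study mean squared distance to unions of flats for distributions supported on the manifold.

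**Correspondences between sets.** Bounding Hausdorff-type distances by matching points is classical (Burago et al., 2001; Mémoli, 2011). We borrow this viewpoint and use one matched pair per output. No result from the works in this section enters the proof.

## 3 NORMAL FRÉCHET DRIFT AND ITS ESTIMATION ERROR

We work in the source's setting. The representation, checkpoint $\theta$, condition $c$, and reference data $\mathcal R$ are fixed, and all expectations are conditional on $\mathcal R$. Let $Z\in\mathbb R^d$ have the output law $\mu=P_{\theta,c}$. Write $\|\cdot\|$ for the Euclidean norm, $d_A(z)=\inf_{x\in A}\|z-x\|$, and $\|f\|_{L^2}=(\mathbb E f(Z)^2)^{1/2}$.

### 3.1 REFERENCE RECONSTRUCTION AND NFD ESTIMATION

The reference $\mathcal M\subset\mathbb R^d$ is a nonempty closed $C^2$ embedded manifold. Patch $i$ has an anchor $a_i$, a radius $\rho_i\ge0$, and an orthogonal projector $Q_i$ onto its fitted plane (the source's $U_iU_i^\top$). The reconstruction is

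$$
\widehat{\mathcal M}=\bigcup_{i=1}^{M}\{a_i+w:\ Q_iw=w,\ \|w\|\le\rho_i\}.
$$

The target, its estimate from outputs $Z_1,\dots,Z_J$, and the signed distance error are

$$
\mathrm{NFD}=\mathbb E\,d_{\mathcal M}^2(Z),\qquad
\widehat{\mathrm{NFD}}_{J,\mathrm{rec}}=\frac1J\sum_{j=1}^J d_{\widehat{\mathcal M}}^2(Z_j),\qquad
e=d_{\widehat{\mathcal M}}-d_{\mathcal M}. \tag{1}
$$

### 3.2 LOCAL GEOMETRY

Let $\bar a_i$ be a point of $\mathcal M$ nearest to $a_i$, and let $P_i$ be the orthogonal projector onto $T_i=T_{\bar a_i}\mathcal M$. The $i$th *local graph* has radius $H_i>0$ and curvature constant $\beta_i\ge0$. It consists of the points

$$
\bar a_i+u+g_i(u)\in\mathcal M\quad(u\in T_i,\ \|u\|\le H_i),
\qquad\text{where } g_i(u)\perp T_i,\quad \|g_i(u)\|\le\beta_i\|u\|^2. \tag{2}
$$

**Local conditions.** Let $x(z)\in\mathcal M$ and $\hat x(z)\in\widehat{\mathcal M}$ be nearest points to $z$, with $\hat x(z)$ in patch $i_-$. The source assumes, for $\mu$-almost every $z$:

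- **(i)** $x(z)$ lies in some local graph, whose index we call $i_+$;
- **(ii)** $\|\hat x(z)-a_{i_-}\|\le H_{i_-}$.

As in the source, all selections are measurable. The source picks the eligible $i_+$ that minimizes its upper bound. We allow any eligible choice.

**Error components.** For an index $i$ and a vector $v\in\mathbb R^d$, set

$$
\begin{aligned}
q_{\mathrm{cov}}(i,v)&=(\|Q_iv\|-\rho_i)_+, & q_{\mathrm{curv}}(i,v)&=\beta_i\|v\|^2,\\
q_{\tan}(i,v)&=\|P_i-Q_i\|_{\mathrm{op}}\|v\|, & q_{\mathrm{anchor}}(i,v)&=\|\bar a_i-a_i\|.
\end{aligned} \tag{3}
$$

Put $v_+=x(z)-\bar a_{i_+}$, $v_-=\hat x(z)-a_{i_-}$, and $q_k^\pm(z)=q_k(i_\pm,v_\pm)$. These are exactly the eight entries of the source's Table 3. In particular, $q^-_{\mathrm{cov}}=0$ because $\hat x(z)$ lies in its patch. The source's constants are

$$
\Gamma_k=\Big(\mathbb E\big[q_k^+(Z)^2+q_k^-(Z)^2\big]\Big)^{1/2},\qquad
\Gamma=\Gamma_{\mathrm{cov}}+\Gamma_{\mathrm{curv}}+\Gamma_{\tan}+\Gamma_{\mathrm{anchor}}. \tag{4}
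$$

### 3.3 ERROR ANALYSIS

Let $q_k^\star(z)$ equal $q_k^+(z)$ if $e(z)\ge0$, and $q_k^-(z)$ otherwise. This function is measurable because $e$ is continuous. Since $(q_k^\star)^2\le(q_k^+)^2+(q_k^-)^2$,

$$
\Gamma_\star:=\sum_k\|q_k^\star\|_{L^2}\le\Gamma. \tag{5}
$$

**Theorem 1 (NFD estimation error).** *Suppose that (i) and (ii) hold $\mu$-almost surely, and that $\mathrm{NFD}$ and the four $\Gamma_k$ are finite. Then*

$$
\|e\|_{L^2}\le\Gamma_\star\le\Gamma. \tag{6}
$$

*Suppose also that $Z_1,\dots,Z_J$ are independent with law $\mu$ given $\mathcal R$, and that $d^2_{\widehat{\mathcal M}}(Z)$ has finite variance. Then*

$$
\mathbb E\Big[\big(\widehat{\mathrm{NFD}}_{J,\mathrm{rec}}-\mathrm{NFD}\big)^2\,\Big|\,\mathcal R\Big]
\le\frac1J\operatorname{Var}\big[d^2_{\widehat{\mathcal M}}(Z)\big]
+\big(2\sqrt{\mathrm{NFD}}\;\Gamma_\star+\Gamma_\star^2\big)^2. \tag{7}
$$

Replacing $\Gamma_\star$ by its upper bound $\Gamma$ gives the source's Theorem 3. The proof is in App. A.

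## 4 EXAMPLES AND COMPARISON

We examine (1) the sharpness of the bounds (Sec. 4.1) and (2) the steps saved relative to the original proof (Sec. 4.2).

### 4.1 CONTROLLED GEOMETRIC EXAMPLES

None of the four terms of $\Gamma_\star$ in Eq. 6 can be given a coefficient below one. Each row of Tab. 1 uses one patch in $\mathbb R^2$, a deterministic output $Z$, $H_1=1$, and $0<t<1$. In the first three rows, $\mathcal M$ is the horizontal axis and $\beta_1=0$. In the last, $\mathcal M$ is the parabola $y=x^2$ and $\beta_1=1$.

Table 1: **Each component is sharp.** Only the named component contributes to $\Gamma_\star$.

| Component | Anchor | Patch direction | Radius | $Z$ | $\lvert e(Z)\rvert$ | $\Gamma_\star$ |
|---|---|---|---|---|---|---|
| Anchor | $(0,-t)$ | $(1,0)$ | $1$ | $(0,\delta)$, $\delta\ge0$ | $t$ | $t$ |
| Coverage | $(0,0)$ | $(1,0)$ | $0$ | $(t,0)$ | $t$ | $t$ |
| Tangent | $(0,0)$ | $(\cos t,\sin t)$ | $1$ | $(\cos t,\sin t)$ | $\sin t$ | $\sin t$ |
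| Curvature | $(0,0)$ | $(1,0)$ | $1$ | $(t,t^2)$ | $t^2$ | $t^2+t^4$ |

The first three rows have $\|e\|_{L^2}=\Gamma_\star$, and in the last the ratio tends to one as $t\to0$. The first row also gives equality in Eq. 7, where both sides equal $(2\delta t+t^2)^2$. In that row the source's constant is $\Gamma=\sqrt2\,t$.

### 4.2 RELATION TO THE ORIGINAL PROOF

The main saving is that the overestimation argument, the longer half of the source's geometry, is no longer needed (Tab. 2).

Table 2: **Steps of the two proofs.** Numbers in the middle column refer to the source.

| Task | Source | App. A |
|---|---|---|
| Distance to a patch | Exact formula by orthogonal decomposition and minimization (Prop. 2) | Not used |
| Overestimation | Curvature bound, projector comparison, and recentered patch distance (Eqs. 20–23) | One identity |
| Underestimation | Separate decomposition (Eq. 24) | The same identity |
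| Merging the signs | Triangle inequality for vectors of upper and lower bounds (Thm. 6) | The termwise bound in Eq. 5 |
| Distance error and bias | Minkowski, then bias expansion and Cauchy–Schwarz (Eqs. 16–17) | One chain of $L^2$ triangle inequalities |
| Sampling | Bias–variance identity (Prop. 5) | Unchanged |

## 5 DISCUSSION AND CONCLUSION

The four NFD error components bound the four summands of a single displacement between the manifold and its reconstruction. The sign of the error only determines where that displacement is evaluated. This explains why the source's upper and lower bounds have the same form. Like the source's theorem, Theorem 1 assumes the local conditions and does not certify them for learned feature distributions.

## A PROOF OF THEOREM 1

**The identity.** Take an index $i$ and any $v\in\mathbb R^d$ with $\|P_iv\|\le H_i$. Let $w$ be $Q_iv$, scaled down to length $\rho_i$ if it is longer. Match the points

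$$
X=\bar a_i+P_iv+g_i(P_iv)\in\mathcal M,\qquad Y=a_i+w\in\widehat{\mathcal M}. \tag{8}
$$

Their difference is

$$
X-Y=\underbrace{(Q_iv-w)}_{\text{coverage}}
+\underbrace{g_i(P_iv)}_{\text{curvature}}
+\underbrace{(P_i-Q_i)v}_{\text{tangent}}
+\underbrace{(\bar a_i-a_i)}_{\text{anchor}}. \tag{9}
$$

Each summand has norm at most the corresponding $q_k(i,v)$ in Eq. 3; for curvature, use Eq. 2 and $\|P_iv\|\le\|v\|$.

**One output.** Fix $z$ satisfying (i) and (ii). We choose the pair that contains the nearer of $x(z)$ and $\hat x(z)$.

- If $e(z)\ge0$, take $(i,v)=(i_+,v_+)$. By (i), $v=u+g_i(u)$ with $u\in T_i$ and $\|u\|\le H_i$. Hence $P_iv=u$ and $X=x(z)$.
- If $e(z)<0$, take $(i,v)=(i_-,v_-)$. By (ii), $\|P_iv\|\le H_i$. Since $\hat x(z)$ lies in patch $i$, we have $w=v$ and $Y=\hat x(z)$.

So one of $X,Y$ realizes the smaller of $d_{\mathcal M}(z)$ and $d_{\widehat{\mathcal M}}(z)$. Its partner lies in the other set, so the larger distance exceeds the smaller by at most $\|X-Y\|$. By Eq. 9,

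$$
|e(z)|\le\|X-Y\|\le\sum_k q_k^\star(z).
$$

**Averaging.** Put $r=\|d_{\mathcal M}\|_{L^2}=\sqrt{\mathrm{NFD}}<\infty$ and $\hat r=\|d_{\widehat{\mathcal M}}\|_{L^2}$. The triangle inequality in $L^2$ and Eq. 5 give

$$
|\hat r-r|\le\|e\|_{L^2}\le\sum_k\|q_k^\star\|_{L^2}=\Gamma_\star\le\Gamma,
$$

which proves Eq. 6. The estimator averages $J$ independent copies of $d^2_{\widehat{\mathcal M}}(Z)$, each with mean $\hat r^2$. Its mean squared error about $r^2$ is therefore $\frac1J\operatorname{Var}[d^2_{\widehat{\mathcal M}}(Z)]+(\hat r^2-r^2)^2$. Finally,

$$
|\hat r^2-r^2|=|\hat r-r|\,(\hat r+r)\le\Gamma_\star(2r+\Gamma_\star),
$$

which proves Eq. 7. ∎
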